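# A second-moment proof of lower bounds for bandwidth selection in hazard estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Fermanian's lower bounds for bandwidth selection in kernel hazard estimation under right censoring. The kernel is of second order, compactly supported and $C^2$, and bandwidths range over $[n^{-1},n^{-\kappa}]$ with $0<\kappa<1/5$. For two $C^2$ hazards at distance $n^{-1/2}$ that satisfy a separation condition, no selector has relative error of smaller order than $n^{-1/10}$ for the integrated squared error (ISE), or $n^{-1/2}$ for its mean (MISE). Both bounds follow from one martingale identity and second moments. The published separation condition for the MISE is insufficient, and we replace it by a necessary and sufficient one. We also prove the minimax bound over Hölder classes of order $2+\nu$ when $\nu\ge5/2$ or $\kappa(3+\nu)<1$, which covers every $\nu\ge0$ if $\kappa\le2/11$.

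*Keywords:* Hazard functions; Bandwidth selection; Lower bounds; Counting processes; Right censoring

*AMS Subject Classifications:* Primary 62G07; Secondary 62G20, 62N02

## 1. INTRODUCTION

Let $T$ be a lifetime with hazard function $\lambda$ and cumulative hazard $\Lambda(u)=\int_0^u\lambda$. It is censored by an independent variable $C$, with $G(u)=P(C\ge u)$. The data are $n$ independent copies of $X=\min(T,C)$ and $\delta=1\{T\le C\}$. Put $H_\lambda=Ge^{-\Lambda}$ and

$$N(u)=\sum_i\delta_i1\{X_i\le u\},\qquad Y(u)=\sum_i1\{X_i\ge u\}.$$

With $K_h=h^{-1}K(\cdot/h)$, the kernel estimate of $\lambda$ is

$$\hat\lambda_h(y)=\int K_h(y-u)\,\frac{dN(u)}{Y(u)}.$$

Given a weight $w$, write $\langle f_1,f_2\rangle=\int f_1f_2w$ and $\|f\|^2=\langle f,f\rangle$. The two usual error criteria are

$$ISE(h,\lambda)=\|\hat\lambda_h-\lambda\|^2,\qquad MISE(h,\lambda)=E_\lambda\,ISE(h,\lambda).$$

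As in Fermanian (2001), all bandwidths belong to $I_n=[n^{-1},n^{-\kappa}]$, for a fixed $0<\kappa<1/5$. Let $\hat h_\lambda$ be a measurable minimizer of the ISE over $I_n$, and $h_\lambda$ a minimizer of the MISE. A *selector* $\hat h$ is any measurable function of the data with values in $I_n$.

For densities, Hall and Marron (1987, 1991) showed that the two optimal bandwidths cannot be estimated at relative rates better than $n^{-1/10}$ and $n^{-1/2}$. Fan and Marron (1992) found the best constant for the second rate. Fermanian (2001) carried the lower bounds over to censored hazards. Selectors attaining the rates under suitable smoothness conditions are studied by Patil (1993) and Fermanian (1999).

Fermanian's proof, the only one we know for hazards, takes about forty pages. Its main difficulty is to control the ISE and its derivatives uniformly in $h$. Following Stone (1984) and Hall and Marron, it replaces $I_n$ by a grid of polynomial size. It then expands the estimate into a linear part and remainders. Their products are bounded by Bernstein's inequality and by moment inequalities of arbitrarily high order from Fermanian (1997, 1999).

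The proof below needs no grid and no high moments. We square the martingale representation of $\hat\lambda_h$ and apply the isometry. This shows that the ISE and its first two derivatives in $\log h$ have relative fluctuations of order at most $h^{1/2}$. Since $h^{1/2}$ is integrable against $dh/h$, one integration gives uniformity over $I_n$. The expectation of the same identity handles the MISE, and one calculus lemma then serves both criteria.

Several ingredients are classical. The reduction to testing two hypotheses is Le Cam's, and its use for bandwidths is due to Hall and Marron. The martingale representation comes from Aalen (1978) and Ramlau-Hansen (1983). Martingale expansions of the ISE appear in Hall (1984) and, for hazards, in Gámiz et al. (2016, 2017). The use of many close hypotheses follows Bickel and Ritov (1988).

Our theorems carry the same numbers as those of Fermanian (2001).

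* Theorem 2.1 (ISE) is proved in full, under weaker smoothness assumptions.
* Theorem 2.2 (MISE) is false under the published separation condition. We give a counterexample and prove it under the exact condition.
* Theorem 3.1 (Hölder classes) is proved except when both $2<\nu<5/2$ and $\kappa\ge1/(3+\nu)$. We make no claim in that range.

## 2. BOUNDS INVOLVING TWO ALTERNATIVES

### 2.1. Assumptions and Notation

Fix a hazard $\lambda_0$, with associated functions $\Lambda_0$ and $H_0$, and a function $\alpha$. Set

$$t=n^{-1/2},\qquad g=\alpha\lambda_0,\qquad \Psi(u)=\int_0^ug,\qquad \lambda_1=\lambda_0+tg.$$

We assume the following, with $\tau=[0,\tau_0]$.

i. $\alpha$ is bounded below, and $0<\sigma^2=\int\alpha^2\lambda_0e^{-\Lambda_0}<\infty$.

ii. $\lambda_0$ and $\alpha$ are $C^2$, $G$ is continuous, and $\|\lambda_0''\|>0$.

iii. $K$ is even, $C^2$ and supported in $[-A,A]$, with $\int K=1$ and $\mu=\int z^2K(z)\,dz\ne0$.

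iv. $w$ is measurable, bounded and nonnegative, with compact support in $(0,\tau_0)$.

v. $G(\tau_0)>0$.

The moment conditions on $K$ and the boundedness of $w$ are used tacitly in Fermanian (2001, Lemmas 5.1 and 5.4). Each of his separation conditions implies $\|\lambda_0''\|>0$. His Hölder conditions and the derivatives of $G$ and $w$ are not needed.

Put $p=1-\Phi(\sigma/2)$, where $\Phi$ is the standard normal distribution function, and

$$R=\int K^2,\qquad B(\lambda)=\|\lambda''\|^2,\qquad V(\lambda)=\int\frac{\lambda w}{H_\lambda}.$$

Write $B_0=B(\lambda_0)$ and $V_0=V(\lambda_0)$. Then $V_0>0$, because $B_0>0$ and the zeros of $\lambda_0$ at which $\lambda_0''\ne0$ are isolated.

### 2.2. Bounds in the Case of the ISE

The separation condition is

$$\int\alpha\lambda_0\lambda_0''\,w\ne0.\tag{2.1}$$

For smooth $w$ it reads $\int(\alpha\lambda_0w)''\lambda_0\ne0$, the form used in the proof of Fermanian's Lemma 5.8.

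**Theorem 2.1.** *Assume i–v and (2.1). For all sufficiently small $\varepsilon>0$, every selector satisfies*

$$\liminf_{n\to\infty}\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\left(\frac{|\hat h-\hat h_\lambda|}{\hat h_\lambda}>\varepsilon n^{-1/10}\right)\ge p,\tag{2.2}$$

$$\liminf_{n\to\infty}\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\left(\frac{ISE(\hat h,\lambda)}{ISE(\hat h_\lambda,\lambda)}-1>\varepsilon n^{-1/5}\right)\ge p.\tag{2.3}$$

*If i–v hold and (2.1) fails, the selector $\hat h_{\lambda_0}$ makes both limits zero for every $\varepsilon>0$.*

### 2.3. Bounds in the Case of the MISE

The derivatives of $B(\lambda_0+sg)$ and $V(\lambda_0+sg)$ at $s=0$ are

$$\dot B=2\langle\lambda_0'',g''\rangle,\qquad \dot V=\int(\alpha+\Psi)\frac{\lambda_0w}{H_0}.$$

The separation condition is now

$$\dot V/V_0\ne\dot B/B_0.\tag{2.4}$$

**Theorem 2.2.** *Assume i–v and (2.4). For all sufficiently small $\varepsilon>0$, every selector satisfies*

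$$\liminf_{n\to\infty}\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\left(\frac{|\hat h-h_\lambda|}{h_\lambda}>\varepsilon n^{-1/2}\right)\ge p,\tag{2.5}$$

$$\liminf_{n\to\infty}\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\left(\frac{MISE(\hat h,\lambda)}{MISE(h_\lambda,\lambda)}-1>\varepsilon n^{-1}\right)\ge p.\tag{2.6}$$

*If i–v hold and (2.4) fails, the selector $h_{\lambda_0}$ makes both limits zero for every $\varepsilon>0$.*

**Remark 2.1.** Fermanian assumes $\int\alpha\lambda_0(\lambda_0''w)''\ne0$, that is, $\dot B\ne0$. This does not imply (2.4).

Take no censoring, $\tau_0=1$, $\alpha\equiv1$ and $\lambda_0(u)=2+\cos u$. Then $\dot B/B_0=2$, while $\dot V/V_0-1$ is the average of $\Lambda_0(u)=2u+\sin u$ with weight $\lambda_0w/H_0$. Let $w$ be a smooth bump whose support has length $1/10$. The average is below $1$ when the bump is centred at $1/10$, and above $1$ when it is centred at $9/10$. At some intermediate position it equals $1$. There the published assumptions hold, but (2.4), (2.5) and (2.6) fail.

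The discrepancy comes from the variance term $I_4$ in Section 5.4 of that paper, where the factor $n^{-1/2}$ is counted twice.

## 3. BOUNDS INVOLVING MULTIPLE ALTERNATIVES

Fix $\nu\ge0$, $C_\nu>0$ and $0<H_{\min}<G(\tau_0)$. Let $l$ be the largest integer strictly below $2+\nu$. The class $\mathcal G_\nu$ consists of the hazards with $H_\lambda(\tau_0)\ge H_{\min}$ and

$$|\lambda^{(l)}(u)-\lambda^{(l)}(v)|\le C_\nu|u-v|^{2+\nu-l},\qquad u,v\in\tau.$$

As in Fermanian's construction, integrable hazards are allowed here. An infinite lifetime counts as censored.

**Theorem 3.1.** *Assume i–v, and suppose that $\nu\ge5/2$ or $\kappa(3+\nu)<1$. Every selector satisfies*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{\lambda\in\mathcal G_\nu}P_\lambda\left(\frac{|\hat h-h_\lambda|}{h_\lambda}>\varepsilon n^{-\nu/5}\right)=1,$$

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{\lambda\in\mathcal G_\nu}P_\lambda\left(\frac{MISE(\hat h,\lambda)}{MISE(h_\lambda,\lambda)}-1>\varepsilon n^{-2\nu/5}\right)=1.$$

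**Remark 3.1.** When $\kappa(3+\nu)<1$, the proof gives both statements with the powers of $n$ deleted. It uses hazards tending to zero, which $\mathcal G_\nu$ contains. It says nothing about subclasses on which $B$ and $V$ are bounded away from zero.

**Remark 3.2.** The published argument does not settle the range left out here. Its inequality (5.57) bounds the variation distance for one observation, whereas a bound for the whole sample is required.

## 4. PROOFS

Write

$$D=h\,\frac{\partial}{\partial h},\qquad r=r(h)=h^4+\frac1{nh}.$$

Throughout, $n$ is large, $h\in I_n$ and $k\in\{0,1,2\}$. The sign $\lesssim$ hides constants independent of $n$ and $h$. By iv, only times in $\tau$ contribute to the criteria.

We use the basic isometry for counting processes (Andersen et al., 1993, Chapters II and III). If $\phi$ is predictable and $E_\lambda\int\phi^2Y\lambda\,du<\infty$, then

$$\int\phi\,(dN-Y\lambda\,du)\quad\text{has mean }0\text{ and variance }E_\lambda\int\phi^2Y\lambda\,du.\tag{4.1}$$

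We also use the fact that a $C^1$ function on an interval $J$ of length at least one satisfies

$$\sup_J|f|\le\int_J(|f|+|f'|).\tag{4.2}$$

Put $K_{h,u}=K_h(\cdot-u)$ and $\Gamma_h(u,v)=\langle K_{h,u},K_{h,v}\rangle$. Since $D^kK_h$ is $O(1/h)$ and vanishes outside $[-Ah,Ah]$,

$$|D^k\Gamma_h(u,v)|\lesssim h^{-1}1\{|u-v|\le2Ah\},\qquad|\langle f,D^kK_{h,u}\rangle|\lesssim\sup_{\operatorname{supp}w}|f|.\tag{4.3}$$

For $f\in C^2(\tau)$, let $b_hf(y)=\int K(z)\{f(y-hz)-f(y)\}\,dz$. Differentiation under the integral and Taylor's formula give, uniformly on the support of $w$,

$$|D^kb_hf|\lesssim h^2\sup_\tau|f''|,\qquad D^k\left(b_hf-\tfrac12\mu h^2f''\right)=o(h^2).\tag{4.4}$$

### 4.1. Preliminary Lemmas

The first two lemmas compare the criteria with the deterministic functions

$$m(h,\lambda)=\|b_h\lambda\|^2+\frac1n\int_\tau\Gamma_h(u,u)\frac{\lambda(u)}{H_\lambda(u)}\,du,\qquad a(h,\lambda)=\frac{\mu^2B(\lambda)h^4}4+\frac{RV(\lambda)}{nh}.$$

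**Lemma 4.1.** *Uniformly over hazards in a bounded subset of $C^2(\tau)$, and for some $c>0$,*

$$E_\lambda\{D^k(ISE-m)\}^2\lesssim\frac rn,\qquad|D^k(MISE-m)|\lesssim\frac{\Lambda(\tau_0)}{n^2h}+e^{-cn}\lesssim\frac rn.$$

**Lemma 4.2.** *The function $D^k(m-a)(h,\lambda_0+sg)$ and its derivative in $s$ are $o(r)$, uniformly in $h\in I_n$ and $0\le s\le t$.*

The minimizer of $a(\cdot,\lambda_0)$ is $h_*=c_*n^{-1/5}$, where $c_*^5=RV_0/(\mu^2B_0)$. The minimum $a_*$ satisfies

$$\mu^2B_0h_*^4=\frac{RV_0}{nh_*}=\frac45a_*.\tag{4.5}$$

We change variable to $x=\log(h/h_*)$, so that $D=d/dx$ and

$$a(h,\lambda_0)/a_*=q(x):=(e^{4x}+4e^{-x})/5.$$

The function $q$ is strictly convex, with minimum $q(0)=1$ and $q''(0)=4$.

Let $\Delta$ denote either criterion. For $j=0,1$, put $Q_j(x)=\Delta(h_*e^x,\lambda_j)/a_*$, and let $x_j$ correspond to the chosen minimizer. Write $P_j=P_{\lambda_j}$. The symbols $o_P$ and $O_P$ always refer to $P_0$. A *window* is an interval $[-d_n,d_n]$ with deterministic $d_n\to0$.

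Call $h\in I_n$ *$\eta$-accurate for $\lambda$* if

$$|h-h^\circ|\le\eta h^\circ\quad\text{or}\quad\Delta(h,\lambda)\le(1+2\eta^2)\Delta(h^\circ,\lambda),$$

where $h^\circ$ is the chosen minimizer of $\Delta(\cdot,\lambda)$. A selector that is not accurate thus commits both kinds of error considered in the theorems.

**Lemma 4.3.** *Let $0<\theta=\theta_n\to0$ and $\gamma\in\mathbb R$. Suppose that*

*(a) $Q_j/q=1+o_P(1)$ for $j=0,1$, uniformly over $h\in I_n$,*

*and that, uniformly for $x,y$ in any window,*

*(b) $Q_0'(x)-Q_0'(y)=(4+o_P(1))(x-y)+o_P(\theta)$,*

*(c) $Q_1'(x)-Q_0'(x)=-4\gamma\theta+o_P(\theta)$.*

*Then $x_1-x_0=\gamma\theta+o_P(\theta)$. For each fixed $\varepsilon>0$, moreover, $|x-x_j|\le\varepsilon\theta+o_P(\theta)$ uniformly over the bandwidths $h_*e^x$ that are $\varepsilon\theta$-accurate for $\lambda_j$.*

**Lemma 4.4.** *Assume (a)–(c). If $0<\varepsilon<|\gamma|/2$, every selector satisfies*

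$$\liminf_{n\to\infty}\max_{j=0,1}P_j(\hat h\text{ is not }\varepsilon\theta\text{-accurate for }\lambda_j)\ge p.$$

*If $\gamma=0$, the selector $h_*e^{x_0}$ has relative error $o(\theta)$ and relative excess of the criterion $o(\theta^2)$, in probability under either alternative.*

**Proof of Lemma 4.1.** Write $H=H_\lambda$, and choose $c_0>0$ with $H(\tau_0)\ge2c_0$ for all the hazards considered. On $\tau$ define

$$U=\frac{1\{Y\ge c_0n\}}Y,\qquad dZ=U\,(dN-Y\lambda\,du),$$

with $0/0=0$. Since $U^2Y=U\le1/(c_0n)$, (4.1) gives, for bounded predictable $\phi$,

$$E\int\phi\,dZ=0,\qquad E\Big(\int\phi\,dZ\Big)^2\lesssim\frac1n\int_\tau E\phi^2\,du.\tag{4.6}$$

On the event $\Omega=\{Y(\tau_0)\ge c_0n\}$ we have, on the support of $w$,

$$\hat\lambda_h-\lambda=b_h\lambda+\int K_{h,u}\,dZ(u).\tag{4.7}$$

Let $S(h)$ be the squared norm of the right side. The variable $Y(\tau_0)$ is binomial with mean at least $2c_0n$, so $P(\Omega^c)$ is exponentially small. Also $|D^kISE|+|D^kS|\lesssim n^4$ for every sample, because $h\ge1/n$. We may therefore replace $ISE$ by $S$, at a cost $O(e^{-cn})$ in $L^2$.

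Expand the square defining $S$. The diagonal of $dZ\otimes dZ$ carries the measure $U^2dN=U\,dZ+U\lambda\,du$. Hence, path by path,

$$S-m=\int\phi_h\,dZ+\int_\tau\Gamma_h(u,u)\lambda(u)\Big(U(u)-\frac1{nH(u)}\Big)du,\tag{4.8}$$

where the predictable process $\phi_h$ is

$$\phi_h(u)=2\langle b_h\lambda,K_{h,u}\rangle+2\int_{[0,u)}\Gamma_h(v,u)\,dZ(v)+\Gamma_h(u,u)U(u).$$

These are Stieltjes integrals, so $D^k$ passes under the integral signs. By (4.3), (4.4), and (4.6) for the middle term,

$$E\{D^k\phi_h(u)\}^2\lesssim h^4+\frac1{nh}+\frac1{(nh)^2}\lesssim r.$$

By (4.6) again, $D^k$ of the first term of (4.8) has mean zero and second moment $\lesssim r/n$.

For the second term, fix $u$ and put $\zeta=Y/(nH)-1$, so that $E\zeta=0$ and $E\zeta^2\lesssim1/n$. Either $nHU=1/(1+\zeta)$ with $1+\zeta\ge c_0$, or $U=0$ and $-1\le\zeta\le-1/2$. In both cases

$$|nHU-1|\lesssim|\zeta|,\qquad|nHU-1+\zeta|\lesssim\zeta^2.$$

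Thus $U-1/(nH)$ has second moment $O(n^{-3})$ and mean $O(n^{-2})$. By (4.3), $D^k$ of the second term has second moment $\lesssim n^{-3}h^{-2}\le r/n$ and mean $O(\Lambda(\tau_0)/(n^2h))$. ∎

**Proof of Lemma 4.2.** The squared bias is a quadratic polynomial in $s$. Its coefficients are handled by (4.4), applied to $\lambda_0$ and $g$.

For the variance term, put $v_s=(\lambda_0+sg)e^{s\Psi}/H_0$. Since $\int K_h^2=R/h$, its contribution to $D^k(m-a)$ is

$$\frac1n\iint D^k\{K_h(z)^2\}\,\{v_s(y-z)-v_s(y)\}\,w(y)\,dz\,dy.$$

The first factor of the integrand is $O(h^{-2})$ and vanishes for $|z|>Ah$. The expression is therefore $o(1/(nh))$, by uniform continuity of $(s,u)\mapsto v_s(u)$. The same argument applies to $\partial_sv_s$. ∎

**Proof of Lemma 4.3.** By (a), $Q_j(x_j)=1+o_P(1)$, and $q\le1+o_P(1)$ on the set

$$\{x:Q_j(x)\le(1+2\varepsilon^2\theta^2)Q_j(x_j)\}.$$

Hence some window contains both of these sets with probability tending to one. On that event the minimizers are interior, so $Q_j'(x_j)=0$. Conditions (b) and (c) give, uniformly on the window,

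$$Q_j'(x)=(4+o_P(1))(x-x_j)+o_P(\theta).\tag{4.9}$$

By (c), $Q_0'(x_1)=4\gamma\theta+o_P(\theta)$. Comparison with (4.9) proves the first claim.

Integrating (4.9) gives

$$Q_j(x)-Q_j(x_j)=(2+o_P(1))(x-x_j)^2+o_P(\theta)|x-x_j|.\tag{4.10}$$

If the left side is at most $2\varepsilon^2\theta^2Q_j(x_j)$, it follows that $|x-x_j|\le\varepsilon\theta+o_P(\theta)$. The same bound is immediate if $|e^{x-x_j}-1|\le\varepsilon\theta$. ∎

**Proof of Lemma 4.4.** The likelihood ratio $L=dP_1/dP_0$ satisfies

$$\log L=t\sum_i\{\delta_i\alpha(X_i)-\Psi(X_i)\}+\sum_i\delta_i\{\log(1+t\alpha(X_i))-t\alpha(X_i)\}.$$

By (4.1) for one observation, the terms in the first sum are centred under $P_0$, with variance

$$\sigma_G^2=\int\alpha^2\lambda_0H_0=E_0[\delta\alpha(X)^2]\le\sigma^2.$$

For $y\ge-1/2$ we have $|\log(1+y)-y+y^2/2|\lesssim y^2\min(1,|y|)$. The law of large numbers and dominated convergence then show that the second sum is $-\sigma_G^2/2+o_P(1)$. So $\log L$ converges in law under $P_0$ to $\mathcal N(-\sigma_G^2/2,\sigma_G^2)$.

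Let $\mathcal A_j$ be the event that $\hat h$ is $\varepsilon\theta$-accurate for $\lambda_j$. Both events are determined by the data. If $\varepsilon<|\gamma|/2$, Lemma 4.3 gives $P_0(\mathcal A_0\cap\mathcal A_1)\to0$. Therefore

$$P_0(\mathcal A_0^c)+P_1(\mathcal A_1^c)\ge E_0\min(1,L)-P_0(\mathcal A_0\cap\mathcal A_1)\longrightarrow2\Phi(-\sigma_G/2)\ge2p.$$

If $\gamma=0$, Lemma 4.3 and (4.10) give $x_0-x_1=o_P(\theta)$ and $Q_1(x_0)-Q_1(x_1)=o_P(\theta^2)$. These also hold under $P_1$. Indeed, by Le Cam's first lemma, the above limit law of $\log L$ implies that events with $P_0$-probability tending to zero have $P_1$-probability tending to zero. ∎

### 4.2. Proof of Theorem 2.1: The ISE Case

We check (a)–(c) with $\theta=n^{-1/10}$. Put $\rho=(ISE-m)(\cdot,\lambda_0)$. Lemma 4.1 gives

$$E_0|D^k\rho|/r\lesssim(nr)^{-1/2}\le h^{1/2}.\tag{4.11}$$

*(a)* Apply (4.2) to $\rho/r$ in the variable $x$. Since $|Dr|\le4r$,

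$$E_0\sup_{I_n}\frac{|\rho|}r\lesssim\int_0^{n^{-\kappa}}h^{1/2}\,\frac{dh}h\longrightarrow0.$$

With Lemma 4.2 this proves (a) for $j=0$. By the triangle inequality, the square roots of the two ISEs differ by at most $t\|g\|$. This is $o(r^{1/2})$ because $r\gtrsim n^{-4/5}$, so (a) holds for $j=1$ too.

*(b)* By Lemma 4.2, $D^2m(\cdot,\lambda_0)/a_*\to4$ uniformly on a window $[-d_n,d_n]$. The oscillation of $D\rho/a_*$ there is at most $\int_{-d_n}^{d_n}|D^2\rho|\,dx/a_*$. By (4.11), this has expectation $\lesssim d_nh_*^{1/2}=o(\theta)$.

*(c)* We have

$$ISE(h,\lambda_1)-ISE(h,\lambda_0)=-2t\langle g,\hat\lambda_h-\lambda_0\rangle+t^2\|g\|^2.$$

On $\Omega$, (4.7) with $\lambda=\lambda_0$ therefore gives

$$Q_1'-Q_0'=-\frac{2t}{a_*}\big\{\langle g,Db_h\lambda_0\rangle+\xi\big\},\qquad\xi=\int\langle g,DK_{h,u}\rangle\,dZ(u).$$

By (4.3) and (4.6), $E_0|\xi|+E_0|D\xi|\lesssim n^{-1/2}$. So (4.2) yields $\sup_{|x|\le1}|\xi|=O_P(n^{-1/2})=o_P(h_*^2)$. By (4.4), $\langle g,Db_h\lambda_0\rangle=\mu h_*^2\langle g,\lambda_0''\rangle+o(h_*^2)$ on a window. Using (4.5) and $t/h_*^2=\theta/c_*^2$, we obtain (c) with

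$$\gamma=\frac{2\langle g,\lambda_0''\rangle}{5\mu B_0c_*^2}.$$

This is nonzero exactly when (2.1) holds. Lemma 4.4 completes the proof. ∎

### 4.3. Proof of Theorem 2.2: The MISE Case with Two Alternatives

Take $\theta=t$. By Lemmas 4.1 and 4.2,

$$D^k\{MISE(h,\lambda_j)-a(h,\lambda_0)\}=o(r)$$

uniformly on $I_n$, which gives (a) and (b). The same lemmas and the mean value theorem in $s$ give

$$D\{MISE(h,\lambda_1)-MISE(h,\lambda_0)\}=t\Big(\mu^2\dot Bh^4-\frac{R\dot V}{nh}\Big)+o(tr).$$

By (4.5), this is (c) with

$$\gamma=\frac15\Big(\frac{\dot V}{V_0}-\frac{\dot B}{B_0}\Big).\tag{4.12}$$

This is nonzero exactly when (2.4) holds. Lemma 4.4 completes the proof. ∎

### 4.4. Proof of Theorem 3.1: The MISE Case with Multiple Alternatives

Fix an integer $M\ge2$. We use proportional hazards $\lambda^{[j]}=(1+jz)\lambda$, $0\le j<M$, where $z>0$ and $nz^2E_\lambda\delta\le M^{-4}$. Since $E_\lambda\Lambda(X)=E_\lambda\delta$, the Kullback–Leibler divergence between the sample laws is

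$$\mathrm{KL}(P_\lambda,P_{\lambda^{[j]}})=n\{jz-\log(1+jz)\}E_\lambda\delta\le\frac1{2M^2}.$$

By Pinsker's inequality, the variation distance is at most $(\mathrm{KL}/2)^{1/2}\le1/M$.

Suppose that the sets of $\varepsilon n^{-\nu/5}$-accurate bandwidths for these $M$ hazards are pairwise disjoint. One of them, say the $j$th, contains $\hat h$ with $P_\lambda$-probability at most $1/M$. It then does so with $P_{\lambda^{[j]}}$-probability at most $2/M$. As $M$ is arbitrary, it suffices to find such hazards in $\mathcal G_\nu$ for small $\varepsilon$ and large $n$.

**The case $\nu\ge5/2$.** Take $\lambda(u)=c(2+\cos u)$ and $z=t/M^2$. For small $c>0$ and large $n$, all the $\lambda^{[j]}$ belong to $\mathcal G_\nu$, and $\Lambda(\tau_0)<1$.

For $\lambda_0=\lambda$ and $\alpha\equiv1$ we have $\dot V/V_0<2=\dot B/B_0$, so the constant $\gamma$ in (4.12) is nonzero. Now apply Section 4.3 and Lemma 4.3 with $\alpha\equiv j/M^2$, $1\le j<M$. For $0\le j<M$, every $\varepsilon t$-accurate bandwidth $h$ for $\lambda^{[j]}$ then satisfies

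$$\big|\log(h/h_\lambda)-j\gamma t/M^2\big|\le\varepsilon t+o(t).$$

These sets are eventually disjoint if $\varepsilon<|\gamma|/(2M^2)$. This suffices, since $n^{-\nu/5}\le t$.

**The case $\kappa(3+\nu)<1$.** Put $\bar h=n^{-\kappa}$. Let $u_0$ be a Lebesgue point of $w$ with $w(u_0)>0$, and let $\psi$ be a $C^\infty$ probability density supported in $[-1,1]$. For fixed $\omega>0$ set

$$\lambda_\omega(u)=\frac{\omega}{n\bar h}\,\psi\Big(\frac{u-u_0}{\bar h}\Big).$$

Since $n\bar h^{3+\nu}\to\infty$, its $C^2$ norm and its Hölder constant tend to zero. Its integral is $\omega/n$. Thus $\lambda_\omega\in\mathcal G_\nu$ for large $n$, and $H_{\lambda_\omega}\to G(u_0)$ uniformly on its support.

For $h=s\bar h\in I_n$, a change of variable gives

$$m(h,\lambda_\omega)=\frac{\omega^2}{n^2\bar h}\int\Big\{(K_s*\psi-\psi)^2(y)+\frac{1+o(1)}{\omega G(u_0)s}\int K^2(v)\psi(y-sv)\,dv\Big\}\,w(u_0+\bar hy)\,dy.$$

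The square and the inner integral are bounded uniformly in $s\le1$, and vanish for $|y|>A+1$. On that range, $w(u_0+\bar h\,\cdot)\to w(u_0)$ in $L^1$. Lemma 4.1, with $\Lambda(\tau_0)=\omega/n$, therefore gives uniformly on $I_n$

$$MISE(s\bar h,\lambda_\omega)=(1+o(1))\,\frac{\omega^2w(u_0)}{n^2\bar h}\,f_\omega(s),\tag{4.13}$$

where

$$f_\omega(s)=\beta(s)+\frac R{\omega G(u_0)s},\qquad\beta(s)=\int(K_s*\psi-\psi)^2.$$

The function $\beta$ is $C^1$ on $(0,1]$ and tends to zero at zero. Also $\beta(1)>0$, because the second moments of $K*\psi$ and $\psi$ differ by $\mu$. For all large $\omega$, the minimizers of $f_\omega$ on $(0,1]$ thus form a nonempty compact subset of $(0,1)$. Each of them satisfies

$$s^2\beta'(s)=\frac R{\omega G(u_0)},$$

so distinct large values of $\omega$ have disjoint sets of minimizers.

Fix a large $\omega$, and take $\lambda=\lambda_\omega$ and $z=M^{-2}\omega^{-1/2}$. This choice is admissible because $E_\lambda\delta\le\omega/n$, and $\lambda^{[j]}=\lambda_{(1+jz)\omega}$. Choose disjoint neighbourhoods of the $M$ corresponding sets of minimizers. By (4.13), for small $\varepsilon$ and large $n$, every $\varepsilon$-accurate bandwidth $h$ for $\lambda^{[j]}$ has $h/\bar h$ in the $j$th neighbourhood. This suffices, since $n^{-\nu/5}\le1$. ∎
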